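# Fast Min-Cut Computation on Cyclic and Wireless Networks — A Binary Coded-Feedback Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we develop a distributed min-cut algorithm that works over every finite field, including GF(2), and on every linear deterministic network. The network may have cycles, broadcast and interference, and no node needs to know the channel. The linear-time coded-feedback algorithm of Wang and Lin requires an acyclic wired network, and its guarantee requires a field whose size is quadratic in the number of edges. We assume synchronous rounds, feedback over the reciprocal channel, a known bound $N$ on the number of nodes, and a generation size $n$ no smaller than the min-cut value. *The destination sends back a random parity check of what it has received, and the relays that hear nothing lie on the source side of a min-cut.* Over GF(2), this takes $O(N+\log(1/\delta))$ rounds and fails with probability at most $\delta$. Forward packets carry $n$ bits and feedback packets carry one bit. We also show that, for unknown channels and constant error probability, both the number of rounds and the number of channel uses are worst-case optimal up to constant factors.

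## 1 Introduction

In this paper, we ask how quickly a network can locate its own bottleneck by linear coding operations. The question arises in primal resource allocation, where every iteration needs a minimum cut of every session [3]. Random network coding reveals the *value* of the min-cut to the destination, as the rank of the received packets. It does not by itself tell the nodes *where* the cut is.

Wang and Lin [1] locate the cut by *coded feedback*, a concept due to Wang [2]. On an acyclic network $(V,E)$ with unit-capacity edges, their algorithm takes $O(|V|)$ time. Each forward packet and each feedback packet carries $n$ symbols of $\mathrm{GF}(q)$, and the failure probability is at most

$$(|E|+1)\left(1-(1-1/q)^{|E|}\right)\approx |E|^2/q. \tag{1}$$

This result has three limitations. First, (1) is vacuous unless $q=\Omega(|E|^2)$, and [1] regards the analysis of its algorithm over small fields as intractable. Second, cycles are handled through a time expansion whose rate only approaches that of the original network. Third, all links must be point-to-point, which excludes the linear deterministic model of wireless networks [4].

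The other existing approaches fall into three categories. The first consists of distributed flow algorithms for wired networks. Push-&-relabel [5] takes $O(|V|^2)$ rounds, and augmenting paths take $O(k|V|)$ rounds when the min-cut value is $k$. The best published bound that we know for general directed networks is $|V|^{1/2+o(1)}(\sqrt{|V|}+\mathrm{diam})$ rounds, due to de Vos [6]. Depending on the diameter, it lies between $|V|^{1+o(1)}$ and $|V|^{3/2+o(1)}$. That algorithm allows polynomially bounded capacities, also finds a flow, and uses $O(\log|V|)$-bit messages, which are shorter than our forward packets when $n$ is large.

The second category consists of matroidal and submodular algorithms for linear deterministic networks [7–10]. They run in polynomial time, but they are centralized and take the channel matrix as input.

The third category is algebraic. Over a large field, the min-cut value is the rank of a random transfer matrix, also in the presence of cycles or interference [11–14]. On acyclic wired networks, the probability of a rank loss can be bounded by counting nodes instead of edges [15]. Over a small field, full rank can be obtained with random convolutional codes [16]. These results do not give a linear-time distributed method for locating the cut in a cyclic network.

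Our contributions are as follows. Throughout, the nodes share a clock and know a bound $N\ge |V|$, feedback uses the reciprocal channel, and $n$ is at least the min-cut value.

- We remove all three limitations of [1] and keep the linear running time. For every linear deterministic network over $\mathrm{GF}(q)$ and every integer $h\ge1$, our algorithm stops within $15N+8h$ rounds and finds an exact min-cut with probability at least $1-2N^2q^{-h}$ (Propositions 1 and 2). Neither bound depends on the number of edges or on the min-cut value. Each feedback packet is one symbol instead of $n$.
- We prove matching lower bounds for unknown channels. Even a centralized, adaptive and nonlinear algorithm needs $\Omega(nN)$ channel uses, and a distributed one needs $\Omega(N)$ rounds (Proposition 8). We do not claim the first bound for wired networks.
- As a consequence, the resource allocation scheme of [1] extends to cyclic wired networks, with no time expansion and no preselected acyclic subgraphs (Proposition 7).

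Unlike [1], our main algorithm sends a packet on every edge in every round. On acyclic wired networks it has a version that sends one packet per edge in each direction and needs no knowledge of $N$. That version still uses single-symbol feedback, and it replaces (1) by $|V|(|V|-1)/(q-1)$ (Proposition 9).

## 2 System Model & The Main Idea

### 2.1 System Model

Let $\mathbb F=\mathrm{GF}(q)$. A network has a node set $V$ containing a source $s$ and a destination $d$. The other nodes are *relays*. Each node $v$ has finite sets $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ of input and output ports, and all these sets are disjoint. For $S\subseteq V$, we write $\mathrm{In}(S)$ and $\mathrm{Out}(S)$ for the corresponding unions, and we let $\mathrm{Port}(S)=\mathrm{In}(S)\cup\mathrm{Out}(S)$.

The channel is an arbitrary fixed matrix $H\in\mathbb F^{\mathrm{In}(V)\times \mathrm{Out}(V)}$. If the output ports send a vector $x$ in one round, then the input ports hold $Hx$ at the start of the next round. Feedback is sent from the input ports and reaches the output ports through the reciprocal channel $H^{\mathrm T}$ [17]. A packet is a row of symbols, and the channel acts on each position separately. A node knows its own ports, but need not know anything about $H$.

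A *cut* is a set $S\subseteq V$ with $s\in S$ and $d\notin S$. Let $\bar S=V\setminus S$. The value of the cut and the min-cut value are

$$\xi(S)=\operatorname{rank}H[\mathrm{In}(\bar S),\mathrm{Out}(S)],\qquad k=\min_S\xi(S),$$

where $H[Y,X]$ is the submatrix with rows $Y$ and columns $X$. The number $k$ is the capacity of the network [4]. The input ports of $s$ and the output ports of $d$ affect no cut value, so we discard them.

A *wired* network is the special case in which each unit-capacity edge has its own port at each end and $H$ is an identity matrix. Then $\xi(S)$ counts the edges leaving $S$, and feedback simply travels backwards along the edges. If the graph is also acyclic, this is the model of [1].

We assume that all nodes start together and know an integer $N\ge|V|$ and a parameter $h\ge1$. As in [1], the generation size satisfies $n\ge k$. The choice $n=|\mathrm{Out}(s)|$ is always valid. The goal is for every node to learn its side of a min-cut, and for $d$ to learn $k$.

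### 2.2 The Main Idea

There is a unique min-cut $S^*$ that contains all other min-cuts (see Appendix A). We call it the min-cut *closest to $d$*.

Suppose that $d$ receives rank $k$ from the source. A signal injected at a node of $S^*$ must pass through the same $k$-dimensional bottleneck as the source's signals. Any parity check that annihilates the source's signals therefore annihilates this one too. A node outside $S^*$, on the other hand, can deliver a new dimension to $d$, which a random parity check is likely to detect. Sending the parity check backwards through the transposed code carries out this test at all nodes at once.

Transposed mixing is taken from [1, 2]. Reading a canonical decomposition from the linear dependencies of a random matrix is familiar from matching theory [18].

The difficulty is time. With cycles, signals are infinite power series, and only $O(N)$ of their terms can be observed. A $k\times k$ minor of the transfer matrix may have its first nonzero term at an order as large as $k(|V|-1)$. Over GF(2), accidental cancellations push this order further. We show that the waiting time is governed by the *difference* between the orders of minors of consecutive sizes. The network contributes at most $|V|-1$ to this difference. With high probability, cancellations contribute only a constant *per node* on average, however many ports the nodes have.

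## 3 Finding Min-Cut Using Parity-Check Feedback

### 3.1 A Power-Series Model of Network Coding

Let $R=\mathbb F[[z]]$, where $z$ denotes a delay of one round. For $a\in R$, let $\operatorname{val}a$ be the exponent of its first nonzero term, with $\operatorname{val}0=\infty$. Ranks of matrices over $R$ are taken over the field of fractions. Empty determinants equal one.

A matrix $A$ of rank $r$ over $R$ has a Smith form $A=U\Sigma U'$. Here $U$ and $U'$ are invertible over $R$, and the only nonzero entries of $\Sigma$ are its first $r$ diagonal entries $z^{e_1},\dots,z^{e_r}$, with $e_1\le\dots\le e_r$. We write $e_j(A)$ for these *exponents*, and set $e_j(A)=\infty$ for $j>r$. We use two standard properties.

- **Property 1:** $e_1(A)+\dots+e_j(A)$ is the least valuation of a $j\times j$ minor of $A$.
- **Property 2:** The exponents that are at most $B$ are determined by $A \bmod z^{B+1}$. In particular, if $A$ is congruent modulo $z^{B+1}$ to a matrix of rank less than $j$, then $e_j(A)>B$.

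Each relay $v$ applies a mixing matrix $\Gamma_v\in R^{\mathrm{Out}(v)\times\mathrm{In}(v)}$. Let $\Gamma$ be the $\mathrm{Out}(V)\times\mathrm{In}(V)$ matrix with these blocks and zeros elsewhere. If a signal $a$ is added at the output ports, then the sent signal $x$ and the received signal $y$ satisfy

$$x=\Gamma y+a,\qquad y=zHx. \tag{2}$$

The unique solution is $y=Pa$, where $P=(\mathbf I-zH\Gamma)^{-1}zH=zH(\mathbf I-z\Gamma H)^{-1}$. Let

$$P_v=P[\mathrm{In}(d),\mathrm{Out}(v)]$$

be the response from $v$ to $d$. If the source sends $\Gamma_s\in R^{\mathrm{Out}(s)\times n}$, then $d$ receives the transfer matrix $G=P_s\Gamma_s$.

### 3.2 The Min-Cut Algorithm

Set

$$B=5(N-1)+2h,\qquad T_1=2B+h,\qquad T_2=B+h.$$

§ **The Main Algorithm**

1. The source chooses $\Gamma_s$ and each relay $v$ chooses $\Gamma_v$. All entries are independent, uniformly random polynomials over $\mathbb F$ of degree less than $h$.
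2. *Coded traffic.* For $T_1$ rounds, $s$ sends the successive coefficients of $\Gamma_s$, and each relay $v$ filters its incoming packets through $\Gamma_v$. Thus $d$ learns $G\bmod z^{T_1}$.
3. Destination $d$ computes the number $\hat k$ of exponents of $G$ that are at most $B$. It draws $w$ uniformly from
$$K=\{w\in (R/z^{T_1}R)^{\mathrm{In}(d)}:\ G^{\mathrm T}w\equiv0 \pmod{z^{T_1}}\}.$$
4. *Coded feedback.* For $T_2$ rounds, $d$ sends the successive coefficients of $w$ backwards, and each relay $v$ filters its incoming feedback through $\Gamma_v^{\mathrm T}$.
5. A relay is *silent* if its received feedback is zero modulo $z^{T_2}$. **Return** $\hat k$ and the set $\hat S$ consisting of $s$ and the silent relays.

Step 2 is ordinary convolutional network coding applied to the packet headers. A relay stores its mixing matrix and the last $h$ packets on each port, and it performs only linear filtering and a test for zero. Step 3 is polynomial-time linear algebra over $\mathbb F$.

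Represent $w$ by polynomials of degree less than $T_1$, and extend it by zeros to $\mathrm{In}(V)$. The feedback $f$ received at the output ports satisfies $f=zH^{\mathrm T}(\Gamma^{\mathrm T}f+w)$, so $f=P^{\mathrm T}w$. Hence relay $v$ observes the first terms of

$$f_v=P_v^{\mathrm T}w. \tag{3}$$

As an example over GF(2), take the edges $(s,v)$, $(v,u)$, $(u,v)$ and two parallel edges $(u,d)$, with $n=1$. Let every mixing coefficient be $1$, except that $u$ uses $1+z$ on its second edge to $d$. Then $G=\frac{z^3}{1+z^2}(1,\,1+z)^{\mathrm T}$, and one parity check is $w=(1+z,\,1)^{\mathrm T}$. Node $u$ hears $zw$ from $d$, but the two components cancel in its filter. Node $v$ is therefore silent, and the output $\{s,v\}$ is the min-cut closest to $d$.

**Proposition 1 (Linear Running Time).** *Counting only communication time, the Main Algorithm stops within $15N+8h$ rounds. Each forward packet has $n$ symbols and each feedback packet has one symbol.*

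*Proof:* The number of rounds is $T_1+T_2=3B+2h=15(N-1)+8h$. The signals in Step 2 have $n$ columns, and those in Step 4 have one. *Q.E.D.*

**Proposition 2 (Correctness).** *For every finite field $\mathrm{GF}(q)$, every channel $H$, and all $N\ge|V|$, $n\ge k$ and $h\ge1$,*

$$\Pr\left(\hat S=S^*\text{ and }\hat k=k\right)\ge1-2N^2q^{-h}. \tag{4}$$

Choosing $h=\lceil\log_q(2N^2/\delta)\rceil$ gives failure probability at most $\delta$ in $O(N+\log_q(1/\delta))$ rounds. Over GF(2), choosing $h=N$ gives failure probability at most $2N^22^{-N}$ in $23N$ rounds.

We first bound the exponents of a random code, and then use that bound to prove Proposition 2.

### 3.3 The Delay of a Random Code

This subsection does not assume $n\ge k$. We begin with the cut-set bound.

**Lemma 3.** *For every cut $S$ and all mixing matrices, the matrix $[P_v:v\in S]$ has rank at most $\xi(S)$.*

*Proof:* Suppose that $a$ in (2) is supported on $\mathrm{Out}(S)$. Let subscripts denote restriction to the ports of a node set. Then $x_{\bar S}=\Gamma_{\bar S}y_{\bar S}$, and so

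$$y_{\bar S}=\left(\mathbf I-zH[\mathrm{In}(\bar S),\mathrm{Out}(\bar S)]\,\Gamma_{\bar S}\right)^{-1}zH[\mathrm{In}(\bar S),\mathrm{Out}(S)]\,x_S.$$

Thus $y_{\bar S}$ lies in a fixed space of dimension $\xi(S)$. Since $d\in\bar S$, the claim follows. *Q.E.D.*

For $X\subseteq\mathrm{Out}(V)$ and $Y\subseteq\mathrm{In}(V)$, write $X_v=X\cap\mathrm{Out}(v)$ and $Y_v=Y\cap\mathrm{In}(v)$. We call $(X,Y)$ a *flow* if $H[Y,X]$ is square and nonsingular and $|X_v|=|Y_v|$ at every relay. Its *value* is $|X_s|=|Y_d|$, and its *size* is $|X|$. Let $c_j$ be the least size of a flow of value $j$, so that $c_0=0$.

This notion of flow is used for layered networks in [7–9]. The next proof is the classical exchange argument for matroids [19], arranged so that it visits each node at most once.

**Lemma 4.** *For $1\le j\le k$, a flow of value $j$ exists, and $c_j\le c_{j-1}+|V|-1$.*

*Proof:* Give each port $a$ a vector $\rho_a\in\mathbb F^{\mathrm{Out}(V)}$. For an output port it is the corresponding unit vector, and for an input port it is the corresponding row of $H$. For every cut $S$,

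$$\operatorname{rank}\{\rho_a:a\in\mathrm{Port}(\bar S)\}=|\mathrm{Out}(\bar S)|+\xi(S). \tag{5}$$

The set $\mathcal B=(\mathrm{Out}(V)\setminus X)\cup Y$ indexes a basis if and only if $H[Y,X]$ is square and nonsingular. Flows of value $i$ therefore correspond to the bases that have $|\mathrm{Out}(s)|-i$ ports at $s$, $i$ ports at $d$, and $|\mathrm{Out}(v)|$ ports at each relay $v$. The size of the flow is the number of input ports in $\mathcal B$.

Let $\mathcal B$ correspond to a flow of value $j-1$ and size $c_{j-1}$. For distinct nodes $u$ and $v$, draw an arc $u\to v$ if there are ports $a\in\mathcal B$ at $u$ and $a'\notin\mathcal B$ at $v$ such that $\rho_a$ has a nonzero coefficient in the expansion of $\rho_{a'}$ in this basis.

Let $S$ be the set of nodes reachable from $s$. If $d\notin S$, then the vectors of all ports of $\bar S$ are spanned by those of $\mathcal B\cap\mathrm{Port}(\bar S)$. This set has $|\mathrm{Out}(\bar S)|+j-1$ elements. By (5), $\xi(S)=j-1<k$, a contradiction.

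Hence there is a shortest path $s=v_0,\dots,v_p=d$, with $p\le|V|-1$. Let $a_i$ and $a_i'$ witness its $i$-th arc. The coefficient of $\rho_{a_i}$ in $\rho_{a'_l}$ is nonzero for $l=i$. It is zero for $l>i$, since otherwise the arc $v_{i-1}\to v_l$ would shorten the path. These coefficients form a nonsingular triangular matrix, so replacing all the $a_i$ by the $a'_i$ gives another basis.

In this exchange $s$ loses one port, $d$ gains one, and the count at each relay is unchanged. The result is a flow of value $j$ and size at most $c_{j-1}+p$. *Q.E.D.*

We next control cancellations. A *minor form* in matrices $\Gamma_1,\dots,\Gamma_m$ is an expression

$$\Phi=\sum_\alpha a_\alpha\prod_{i=1}^m\det\Gamma_i[X_i^\alpha,Y_i^\alpha],\qquad a_\alpha\in R,$$

where $\alpha$ ranges over the choices of one square, possibly empty, submatrix of each $\Gamma_i$. Let $\nu(\Phi)=\min_\alpha\operatorname{val}a_\alpha$.

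The valuation of a single uniformly random determinant over $R$ is known to be a sum of independent geometric variables [20]. The next proof shows that such a sum, taken once per matrix, dominates the cancellation in any minor form. The dimensions of the matrices do not enter the bound.

**Lemma 5.** *Let the entries of $\Gamma_1,\dots,\Gamma_m$ be independent uniform polynomials of degree less than $h$, and let $\Phi$ be a minor form with $\nu(\Phi)<\infty$. Then*

$$\Pr\left(\operatorname{val}\Phi>\nu(\Phi)+4m+2h\right)\le(2m+1)q^{-h}. \tag{6}$$

*If $h=1$, then also $\Pr(\operatorname{val}\Phi>\nu(\Phi))\le m/(q-1)$.*

*Proof:* Let $Z_1,Z_2,\dots$ be independent nonnegative integer variables with $\Pr(Z_p\ge t)=q^{-pt}$. Set $\tilde Z_p=Z_p$ if $Z_p<h$, and $\tilde Z_p=\infty$ otherwise. We write $\preceq$ for stochastic domination and abbreviate $\nu=\nu(\Phi)$.

*One matrix.* Let $m=1$, and call the matrix $\Gamma$. Let $p$ be the largest size of a minor whose coefficient has valuation $\nu$. We prove by induction on $p$ that

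$$\operatorname{val}\Phi\preceq\nu+\tilde Z_1+\dots+\tilde Z_p. \tag{7}$$

If $p=0$, the constant term has valuation $\nu$ and all other terms have larger valuation. Hence $\operatorname{val}\Phi=\nu$.

If $p\ge1$, choose a $p\times p$ submatrix $\Gamma[X,Y]$ whose coefficient has valuation $\nu$, and condition on all entries outside it. Expanding the determinants turns $\Phi$ into a minor form in $\Gamma[X,Y]$. The full determinant $\det\Gamma[X,Y]$ arises only from its own term and from larger minors. The coefficients of the larger minors have valuation greater than $\nu$. Therefore the new coefficient $a$ of $\det\Gamma[X,Y]$ has valuation exactly $\nu$.

Now reveal one row $i$ of $\Gamma[X,Y]$. This leaves a minor form $\Phi'$ in the other $p-1$ rows. For each $l\in Y$, the coefficient of $\det\Gamma[X\setminus\{i\},Y\setminus\{l\}]$ in $\Phi'$ is $\pm a\Gamma_{il}+b_l$, where $b_l$ does not depend on row $i$. This coefficient is divisible by $z^{\nu+t}$ for at most one value of $\Gamma_{il}\bmod z^t$. The $p$ entries of the row are independent, so

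$$\Pr\left(\nu(\Phi')\ge\nu+t\right)\le q^{-p\min(t,h)}=\Pr(\tilde Z_p\ge t).$$

All minors in $\Phi'$ have size less than $p$, and their entries are independent of everything revealed so far. Applying the induction hypothesis conditionally, whenever $\nu(\Phi')$ is finite, proves (7).

*Several matrices.* Choose $\alpha$ with $\operatorname{val}a_\alpha=\nu$. The coefficient of $\prod_{i\ge2}\det\Gamma_i[X_i^\alpha,Y_i^\alpha]$ in $\Phi$ is a minor form in $\Gamma_1$ whose least coefficient valuation is $\nu$. By (7), revealing $\Gamma_1$ raises the least coefficient valuation of $\Phi$ by an amount dominated by $\sum_{p\ge1}\tilde Z_p$. Repeating this conditionally for $\Gamma_2,\dots,\Gamma_m$ gives

$$\operatorname{val}\Phi\preceq\nu+\sum_{i=1}^m\sum_{p\ge1}\tilde Z_{i,p},$$

where the $Z_{i,p}$ are independent copies of the $Z_p$.

*The tail.* The probability that some $Z_{i,p}$ is at least $h$ is at most

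$$m\sum_{p\ge1}q^{-ph}=\frac m{q^h-1}\le2mq^{-h}.$$

For $h=1$, this proves the last assertion of the lemma. Moreover,

$$\mathbf E\,q^{\frac12\sum_pZ_p}=\prod_{p\ge1}\frac{1-q^{-p}}{1-q^{1/2-p}}
=\frac1{1-q^{-1/2}}\prod_{p\ge1}\frac{1-q^{-p}}{1-q^{-1/2-p}}\le\frac1{1-q^{-1/2}}<4\le q^2.$$

By Markov's inequality, $\Pr(\sum_{i,p}Z_{i,p}>4m+2h)\le q^{2m}q^{-2m-h}=q^{-h}$. Adding the two probabilities gives (6). *Q.E.D.*

We now combine the last two lemmas. The link between orders of minors and flows of least size is classical for generic coefficients [21]. Lemma 5 lets us use it over a fixed finite field.

**Lemma 6 (Linear Delay).** *Let the mixing matrices be chosen as in Step 1. For $1\le j\le\min(n,k)$,*

$$\Pr\left(e_j(G)>B\right)\le(2N-1)q^{-h}.$$

*Proof:* Give $s$ a set $[n]$ of virtual input ports, and let $\Omega=\mathrm{In}(V)\cup[n]$. Extend $H$ to $H^+$ by zero rows indexed by $[n]$. Extend $\Gamma$ to $\Gamma^+$ by the block $\Gamma_s$ in position $\mathrm{Out}(s)\times[n]$. With $A=\mathbf I-zH^+\Gamma^+$, we have $G=A^{-1}[\mathrm{In}(d),[n]]$ and $\operatorname{val}\det A=0$.

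Let $Y_0\subseteq\mathrm{In}(d)$ and $J\subseteq[n]$ have equal size. Jacobi's complementary-minor formula, followed by expansion along the entries of $\mathbf I$, gives

$$\det A\cdot\det G[Y_0,J]=\pm\det A[\Omega\setminus J,\Omega\setminus Y_0]
=\sum_{W\subseteq\Omega\setminus(Y_0\cup J)}\pm\det\,(zH^+\Gamma^+)[Y_0\cup W,J\cup W].$$

A term has a zero row if $W$ meets $[n]$, and a zero column if $W$ meets $\mathrm{In}(d)$. Apply the Cauchy–Binet formula to the other terms, with $Y=Y_0\cup W$. Since $\Gamma^+$ is block diagonal, we obtain

$$\det A\cdot\det G[Y_0,J]=\sum_{\substack{\text{flows }(X,Y)\\ Y_d=Y_0}}\pm z^{|X|}\det H[Y,X]\,\det\Gamma_s[X_s,J]\prod_{v\text{ relay}}\det\Gamma_v[X_v,Y_v]. \tag{8}$$

By (8), every minor of $G$ of size $j-1$ is divisible by $z^{c_{j-1}}$. Property 1 then gives, for every choice of the code,

$$e_1(G)+\dots+e_{j-1}(G)\ge c_{j-1}.$$

Next, take a flow of value $j$ and size $c_j$. Let $Y_0$ be its set of ports at $d$, and let $J$ be any $j$-subset of $[n]$. Distinct flows select distinct tuples of submatrices, so the right side of (8) is a minor form in $|V|-1$ matrices with $\nu=c_j$. By Lemma 5 and Property 1, with probability at least $1-(2N-1)q^{-h}$,

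$$e_1(G)+\dots+e_j(G)\le c_j+4(N-1)+2h.$$

Subtracting and using Lemma 4 gives $e_j(G)\le5(N-1)+2h=B$. *Q.E.D.*

*Remark:* When $G$ has rank $n$, the exponent $e_n(G)$ is the optimal decoding delay [22]. Lemma 6 thus also shows that a random binary code supports the full rate $k$ with decoding delay $O(|V|)$, except with probability exponentially small in $|V|$.

### 3.4 Proof of Proposition 2

We first define the events on which the algorithm is likely to succeed. Let $A_s$ be the event that $e_k(G)\le B$. If $k=0$, let $A_s$ be the sure event.

For each relay $v\notin S^*$, form an auxiliary network by deleting the input ports of $v$, transferring its output ports to $s$, and removing $v$. Its cuts correspond to the original cuts that contain $v$, with the same values. Since $S^*$ contains every min-cut, the auxiliary network has min-cut value at least $k+1$.

Keep the mixing matrices of the remaining relays, and give the enlarged source a fresh random matrix with $k+1$ columns. This matrix is used only in the analysis. Let $G^{(v)}$ be the resulting transfer matrix, and let $A_v$ be the event that $e_{k+1}(G^{(v)})\le B$.

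The original network can reproduce any signal of the auxiliary one. Suppose that the enlarged source sends $(x_s,x_v)$, and let $y_v$ be the signal that would arrive at the deleted ports. In (2), inject $x_s$ at $s$ and $x_v-\Gamma_vy_v$ at $v$. By uniqueness of the solution, all sent signals are the same in the two networks. Hence

$$G^{(v)}=[P_s\ \ P_v]\,Q_v\quad\text{for some matrix }Q_v\text{ over }R. \tag{9}$$

We have defined at most $N-1$ events. By Lemma 6, each fails with probability at most $(2N-1)q^{-h}$. Fix matrices for which they all hold, so that only $w$ remains random. By Lemma 3 and $A_s$, the matrix $G$ has rank exactly $k$, and $\hat k=k$. For a relay $v$, there are two cases.

*Case 1: $v\in S^*$.* By Lemma 3, the matrix $[G\ \ P_v]$ has rank at most $k$. Write $G=U\Sigma U'$ in Smith form. Then $U^{-1}P_v$ is zero below its first $k$ rows. All finite exponents of $G$ are at most $B$, so $z^BP_v=GQ$ for some matrix $Q$ over $R$. By (3),

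$$z^Bf_v=Q^{\mathrm T}G^{\mathrm T}w\equiv0\pmod{z^{T_1}}.$$

Since $T_1-B=T_2$, relay $v$ is silent for every $w\in K$.

*Case 2: $v\notin S^*$.* Let $r=\operatorname{rank}P_s$, which is at most $k$ by Lemma 3. Choose $U$ invertible over $R$ such that $UP_s$ is zero below its first $r$ rows. Suppose that $UP_v$ were zero modulo $z^{B+1}$ below these rows. By (9), the same would hold for $UG^{(v)}$. Property 2 would then give $e_{k+1}(G^{(v)})>B$, contradicting $A_v$.

Therefore some row $w_0^{\mathrm T}$ of $U$ satisfies $P_s^{\mathrm T}w_0=0$, while $P_v^{\mathrm T}w_0$ has a coordinate $g$ with $\operatorname{val}g\le B$. In particular, $G^{\mathrm T}w_0=0$.

Let $a$ be uniform in $R/z^{T_1}R$ and independent of $w$. Then $aw_0\in K$, so $w+aw_0$ has the same distribution as $w$. For fixed $w$, the chosen coordinate of $P_v^{\mathrm T}(w+aw_0)$ is a constant plus $ag$. It vanishes modulo $z^{B+h}$ for at most one value of $a\bmod z^h$. Thus $v$ is silent with probability at most $q^{-h}$.

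There are at most $N-2$ relays. The total failure probability is therefore at most

$$\big((N-1)(2N-1)+N-2\big)\,q^{-h}\le2N^2q^{-h}.$$

*Q.E.D.*

## 4 Combining Parity-Check Feedback with Subgradient-Ascent

In this section, we apply the algorithm to the resource allocation problem of [1, 3]. Let $(V,L)$ be a connected wired network, possibly with cycles, in which link $l$ has capacity $C^l$. Each unicast session $i\in I$ may use every link. Its utility $U_i$ is concave, nondecreasing and differentiable, with $U_i'\le M_0$. Let $\Lambda$ be the set of allocations $\vec r\ge0$ with $\sum_ir_i^l\le C^l$ for all $l$. We wish to attain

$$F^*=\max_{\vec r\in\Lambda}F(\vec r),\qquad F(\vec r)=\sum_{i\in I}U_i(\mathbf{MCMF}_i(\vec r_i)),$$

where $\mathbf{MCMF}_i(\vec r_i)$ is the min-cut value of session $i$ under link capacities $\vec r_i$.

Fix an integer $D\ge1$ and a step size $\alpha>0$. In iteration $t$, round each coordinate of $\vec r(t)$ down to a multiple of $1/D$, obtaining $\tilde r(t)\in\Lambda$. For session $i$, replace link $l$ by $D\tilde r_i^l(t)$ parallel edges. Run the Main Algorithm with fresh randomness and a valid generation size, obtaining $\hat S_i$ and $\hat k_i$. Set $g_i^l=U_i'(\hat k_i/D)$ if $l$ leaves $\hat S_i$, and $g_i^l=0$ otherwise. Then update

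$$\vec r(t+1)=[\vec r(t)+\alpha\vec g\,]_\Lambda,$$

where the Euclidean projection is performed separately at each link. Distributing the values $\hat k_i$ and exchanging sides across the links takes $O(N)$ further rounds of control messages.

The following is the convergence argument of [1], stated for a finite horizon. Let $M=M_0\sqrt{|I||L|}$, let $\Delta$ be the diameter of $\Lambda$, and let $\delta=2|I|N^2q^{-h}$.

**Proposition 7.** *For every $\vec r(0)\in\Lambda$ and every $\tau\ge1$,*

$$\frac1\tau\sum_{t=0}^{\tau-1}\mathbf E\left[F^*-F(\tilde r(t))\right]\le\frac{\Delta^2}{2\alpha\tau}+\frac{\alpha M^2}2+\frac{M_0|I||L|}D+2M\Delta\delta.$$

*Proof:* Let $\vec r^{\,*}$ be optimal. We always have $\|\vec g\|\le M$. If all sessions succeed, then $\vec g$ is a supergradient of $F$ at $\tilde r(t)$. This is because the capacity of $\hat S_i$ is a linear upper bound on $\mathbf{MCMF}_i$ that is tight at $\tilde r_i(t)$. Accounting for the rounding,

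$$\vec g\cdot(\vec r^{\,*}-\vec r(t))\ge F^*-F(\tilde r(t))-M_0|I||L|/D.$$

If some session fails, this inequality still holds after subtracting $2M\Delta$ from the right side. Indeed, the left side is at least $-M\Delta$, and $F^*-F(\tilde r(t))\le M\Delta$. By Proposition 2, failure has conditional probability at most $\delta$. Finally,

$$\|\vec r(t+1)-\vec r^{\,*}\|^2\le\|\vec r(t)-\vec r^{\,*}\|^2-2\alpha\,\vec g\cdot(\vec r^{\,*}-\vec r(t))+\alpha^2M^2.$$

Take expectations, sum over $t$, and divide by $2\alpha\tau$. *Q.E.D.*

## 5 Matching Lower Bounds

A *channel use* is one evaluation of $Hx$ or $H^{\mathrm T}y$ for a vector over $\mathbb F$. A round with $\ell$-symbol packets costs $\ell$ uses in each active direction. For constant error probability, the Main Algorithm makes $nT_1+T_2=O(nN)$ uses.

We now show that no algorithm can do asymptotically better on unknown channels. This holds even for a central controller that chooses all sent vectors adaptively and sees all received vectors. Such a controller works in the matrix-vector query model of [23], where testing whether a real matrix has rank above $p$ is shown to take $p+1$ one-sided queries. For min-cuts, the cost is the *product* of the rank and the number of nodes.

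**Proposition 8 (Optimality).** *For every finite field and all $n\ge1$ and $N\ge3$, there is a family of channels on the same $N$ nodes and the same ports, each with min-cut value $n-1$, that has the following properties.*

1. *An algorithm that makes at most $t$ channel uses, and finds a min-cut of each member with probability at least $1-\delta$, must have $t\ge(1-\delta)n(N-1)-n$.*
2. *Suppose that the nodes communicate only through $H$ and $H^{\mathrm T}$, with packets of any length. If on each member they learn their sides of a min-cut with probability greater than $1/2$, then they need at least $N/2-1$ rounds.*

*Proof:* Number the nodes $s=1,\dots,N=d$, and let $m=n(N-1)$. Divide the rows and the columns of an $m\times m$ matrix into $N-1$ consecutive blocks of size $n$. Column block $i$ is $\mathrm{Out}(i)$, and row block $i$ is $\mathrm{In}(i+1)$.

Let $\mathcal H_0$ be the set of upper triangular matrices whose diagonal entries all equal one. For $1\le p\le m$, define $\mathcal H_p$ in the same way, except that the $p$-th diagonal entry is zero. All these sets have the same cardinality. Our family is $\mathcal H_1\cup\dots\cup\mathcal H_m$.

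Let $H\in\mathcal H_p$, with $p$ in block $i$. The value of the cut $\{1,\dots,i\}$ is the rank of diagonal block $i$, which is $n-1$. Every other cut contains some node $l\ne i$ without containing $l+1$. Its matrix then contains diagonal block $l$, so its value is at least $n$. Finding the min-cut is therefore the same as finding the block of $p$.

*Part 1.* Choose $p$ uniformly, and then choose $H$ uniformly in $\mathcal H_p$. By fixing its random bits, we may assume that the algorithm is deterministic and succeeds with probability at least $1-\delta$ on this distribution. Let $\Pr_p$ refer to a uniform member of $\mathcal H_p$, including the case $p=0$.

For a transcript of the algorithm, let $\mathcal X$ be the span of its forward queries and $\mathcal Y$ the span of its reverse queries. Call a position *touched* if it is the last nonzero position of a vector in $\mathcal X$, or the first nonzero position of a vector in $\mathcal Y$. At most $\dim\mathcal X+\dim\mathcal Y\le t$ positions are touched.

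Suppose that $p$ is untouched. On $\mathcal X$, coordinate $p$ vanishes whenever all later coordinates vanish, so it is a linear combination of them. Hence there is a vector $b$ supported on $\{p,\dots,m\}$ with $b_p=1$ and $b^{\mathrm T}x=0$ for all $x\in\mathcal X$. Similarly, there is a vector $a$ supported on $\{1,\dots,p\}$ with $a_p=1$ and $a^{\mathrm T}y=0$ for all $y\in\mathcal Y$.

The matrix $ab^{\mathrm T}$ is upper triangular, and its only nonzero diagonal entry is a one in position $p$. Subtracting it from $H$ changes no answer in the transcript. Thus $H\mapsto H-ab^{\mathrm T}$ is a bijection between the members of $\mathcal H_0$ and of $\mathcal H_p$ that produce this transcript.

Every transcript that leaves $p$ untouched therefore has the same probability under $\Pr_p$ and $\Pr_0$. In particular, the probability of touching $p$ is the same under both. It follows that

$$1-\delta\le\frac1m\sum_{p=1}^m\Big(\Pr\nolimits_0(p\text{ is touched})+\Pr\nolimits_0(\text{the output block contains }p)\Big)\le\frac{t+n}m.$$

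*Part 2.* Consider the diagonal members of $\mathcal H_1$ and $\mathcal H_m$. Both are line networks, and they differ only on the first and last hops. Their unique min-cuts are $\{s\}$ and $V\setminus\{d\}$. Node $\lceil N/2\rceil$ must give different answers on the two networks. Its view has the same distribution in both until $\lceil N/2\rceil-1$ rounds have passed. *Q.E.D.*

With packets of $\ell$ symbols, each forward round of the Main Algorithm can be split into $\lceil n/\ell\rceil$ rounds. Together with Proposition 8, this determines the whole trade-off. For unknown channels on $N$ nodes with min-cut value at most $n$, the worst-case time needed for success probability $2/3$ is

$$\Theta\left(N\lceil n/\ell\rceil\right)\text{ rounds}$$

over every finite field.

## 6 Discussions

In this section, we give two refinements for wired networks.

### 6.1 One Packet per Edge on Acyclic Networks

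In the setting of [1], the filters can be dropped. Let the mixing matrices have independent uniform entries in $\mathbb F$. Each relay waits for all its inputs and then sends one packet per outgoing edge. The destination draws $w$ uniformly from $\ker G^{\mathrm T}$. In the reverse direction, each relay waits for all its feedback, applies $\Gamma_v^{\mathrm T}$, and sends one symbol per incoming edge. The output consists of $s$ and the relays that received only zeros as feedback.

**Proposition 9.** *On an acyclic wired network with $n\ge k$, this algorithm takes at most $2(|V|-1)$ rounds and returns $S^*$ with probability at least $1-|V|(|V|-1)/(q-1)$.*

*Proof:* A path has at most $|V|-1$ edges, which gives the running time. Since the network is acyclic, $H\Gamma$ and $H^+\Gamma^+$ are strictly triangular in a topological order. Lemma 3 and the identities (3), (8) and (9) therefore hold with $z=1$.

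By Lemma 4 and (8), some $k\times k$ minor of $G$ is a minor form with a nonzero coefficient in $\mathbb F$. The same holds for some $(k+1)\times(k+1)$ minor of each $G^{(v)}$. There are at most $|V|-1$ of these minors. By the last assertion of Lemma 5, each vanishes with probability at most $(|V|-1)/(q-1)$.

Suppose that none vanishes. If $v\in S^*$, the columns of $P_v$ lie in the column space of $G$, so $f_v=0$. If $v\notin S^*$, then $\operatorname{rank}[P_s\ \ P_v]>k\ge\operatorname{rank}P_s$. Hence $P_v^{\mathrm T}$ is not identically zero on $\ker G^{\mathrm T}$, and $f_v=0$ with probability at most $1/q$. The total failure probability is at most

$$\frac{(|V|-1)^2}{q-1}+\frac{|V|-2}q\le\frac{|V|(|V|-1)}{q-1}.$$

*Q.E.D.*

### 6.2 Removing the Error

On a connected wired network, the output of the Main Algorithm can be certified. For every outcome of the random choices, Lemma 3 gives

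$$\hat k\le\operatorname{rank}G\le k\le\xi(\hat S).$$

So $\hat S$ is certainly a min-cut whenever $\xi(\hat S)=\hat k$.

To test this equality, neighbors exchange their sides. The edges leaving $\hat S$ are then counted along a breadth-first tree rooted at $d$, with counts capped at $n+1$, and $d$ announces the outcome. This takes $O(N)$ rounds with $O(\log(n+2))$-bit control messages. For $h=\lceil\log_q(4N^2)\rceil$, each attempt passes with probability at least $1/2$. Repeating until the test passes gives an algorithm that never errs and takes $O(N)$ expected rounds, even over GF(2) and in the presence of cycles.

## 7 Conclusion

We have shown that coded feedback needs neither a large field, nor an acyclic topology, nor point-to-point links. A single parity-check stream, sent over the reciprocal channel, locates an exact min-cut of any linear deterministic network in linear time with high probability. The reason is that the delay of a random convolutional code is governed by the number of nodes, whatever the rate and the number of ports. For unknown channels, the resulting numbers of rounds and channel uses are optimal up to constant factors.

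## A The Closest Minimum Cut

**Lemma 10.** *There is a unique min-cut $S^*$ that contains every min-cut.*

*Proof:* By (5), $\xi(S)$ is the rank of the vectors attached to the nodes of $\bar S$, minus the additive function $|\mathrm{Out}(\bar S)|$. Rank is submodular, so $\xi$ is submodular. If $S$ and $S'$ are min-cuts, then $S\cup S'$ and $S\cap S'$ are cuts, and

$$2k\le\xi(S\cup S')+\xi(S\cap S')\le\xi(S)+\xi(S')=2k.$$

Hence $S\cup S'$ is a min-cut. The union of all min-cuts is therefore the required set. *Q.E.D.*
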